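\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Err}{\mathscr E}
\newcommand{\Bits}{\mathscr R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title[One Extra Order of Accuracy from Decimation]{Decimation on Unitarily Generated Frames: One Extra Order of Accuracy for Typical Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

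\begin{document}

\begin{abstract}
Decimation compresses the output of an $r$-th order $\Sigma\Delta$ quantizer to a few integers. For a class of unitarily generated frames of $m$ vectors in $\CC^k$, Lin recovered the signal from these integers with error $O(m^{-r})$. We obtain one more order for typical signals. Fix a nonzero generator with simple spectrum and a cyclic base vector, and apply the greedy quantizer to a ball of signals small enough to rule out overload. From $k$ outputs of a decimator of order $r+1$, an explicit iteration recovers all but a fraction $C/t$ of the signals with error at most $t\,m^{-r-1}$. This rate is optimal among decoders that read the entire quantized sequence, and also among codes with the same number of bits. With a random dither known to the decoder, the error is $O(m^{-r-1}\log m)$ for all signals at once, with high probability. Without dither, no decoder improves on $m^{-r}$ in the worst case. The constants may depend on $k$, $r$, and the other fixed data, but not on $m$.
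\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}

An oversampled analog-to-digital converter replaces many samples of a signal by elements of a small alphabet. In $\Sigma\Delta$ quantization of order $r$, the samples $y$ and their replacements $q$ satisfy
\[
 y-q=\Delta^r u,
\]
where $\Delta$ is the backward difference and $u$ is bounded. For bandlimited functions, the resulting error decays like the $r$-th power of the sampling period \cite{DD}.

The sequence $q$ is too long to be stored efficiently, so in practice it is \emph{decimated}: it is averaged several times and then sub-sampled \cite{Candy}. The number of averagings is the order of the decimator. Daubechies and Saab \cite{DS} proved that a decimator of order $r$ preserves the error bound above, while the bit-rate becomes logarithmic in the sampling rate. Lin carried this over to unitarily generated frames (UGFs), whose definition is recalled in Section \ref{sec:ugf}.

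\begin{theorem}[{\cite[Theorems 3.5 and 3.8]{Lin1}, \cite[Theorem 3.5]{Lin2}}]\label{thm:lin}
Let $m=\eta\rho$ with $\eta$ fixed. Consider a UGF of $m$ vectors in $\CC^k$ whose generator has integer eigenvalues in $[-\eta/2,\eta/2]$, distinct modulo $\eta$, and whose base vector is orthogonal to no eigenvector. If $r\geq2$, assume that the eigenvalues are nonzero, and if $r\geq3$, that $\eta>3rk$. Then a stable $r$-th order $\Sigma\Delta$ scheme, followed by a decimator of order $r$ with $\eta$ outputs and a linear decoder, uses $\Bits=2\eta r\log_2m+O(1)$ bits and has error
\[
 \Err\leq C\|u\|_\infty\,\rho^{-r}\leq C'\|u\|_\infty\,2^{-\Bits/(2\eta)}.
\]
\end{theorem}

In these results decimation saves storage, and the order of accuracy remains $r$. On the other hand, the counting argument of Thao and Vetterli \cite{TV96} leaves room for order $r+1$ when the whole sequence $q$ is available. This raises the question whether the extra order can be reached after $q$ has been reduced to a fixed number of linear combinations and then discarded.

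\subsection{Outline and Results}

We answer this question for the greedy quantizer in the absence of overload. Theorem \ref{thm:main} applies to every order $r$ and every UGF with a cyclic base vector and a nonzero generator with distinct real eigenvalues. It states that $k$ outputs of a decimator of order $r+1$ give
\[
 \PP\big(\Err>t\,m^{-r-1}\big)\leq \frac Ct,\qquad
 \Bits=2k(r+1)\log_2m+O(1),
\]
for a signal drawn uniformly from a ball. The bound $O(m^{-r})$ continues to hold for every signal. In particular, the second order decimator of \cite{Lin1} has quadratic accuracy for typical signals even when it is fed by the \emph{first} order, one-bit quantizer (Theorem \ref{thm:special}).

With a known random dither, the exceptional signals disappear at the cost of a factor $\log m$ (Theorem \ref{thm:dither}). Theorem \ref{thm:lossless} measures what is lost in decimation: in the setting of Theorem \ref{thm:main}, order $r+1$ discards only $O(1)$ bits of the entropy of $q$, whereas order $r$ discards at least $2k\log_2m-O(1)$ bits.

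The idea is as follows. Without overload, $\Delta^{-r}q$ is an entrywise rounding of $\Delta^{-r}y$. A decimator of order $r$ keeps a few of these $m$ rounded numbers, while a decimator of order $r+1$ keeps sums of them. The sums contain accumulated rounding errors. These errors are known functions of the signal, so they can be computed from a rough estimate and subtracted. The main work is to show, with no white noise model, that repeating this correction converges for most signals.

Section \ref{sec:prelim} contains preliminaries and a discussion of earlier work, and Section \ref{sec:main} states the theorems. The decimated frames are studied in Section \ref{sec:frames} and the decoder in Section \ref{sec:decoder}. Theorems \ref{thm:special} and \ref{thm:main} are proved in Section \ref{sec:typical}, Theorem \ref{thm:dither} in Section \ref{sec:dither}, and Theorem \ref{thm:lossless} in Section \ref{sec:lossless}. Appendix \ref{app:lower} gives the lower bounds.

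\section{Preliminaries on Finite Frame Quantization}\label{sec:prelim}

\subsection{$\Sigma\Delta$ Quantization on Finite Frames}

Let $\phi_1,\dots,\phi_m$ be unit vectors in $\CC^k$, and let $\Phi$ be the matrix with rows $\phi_n^*$. The signal $x$ belongs to the ball $\Bcal=\{x\in\CC^k:\|x\|_2\leq\beta\}$, where $\beta>0$, and its samples are $y=\Phi x$. We use the mid-rise alphabet
\[
 \mathscr A=\mathscr A_0+\imath\mathscr A_0,\qquad
 \mathscr A_0=\{j+\tfrac12:\ j\in\ZZ,\ -L\leq j\leq L-1\}.
\]
Any other step size reduces to this one by scaling. The map $Q_0$ rounds the real and imaginary parts to the nearest point of $\mathscr A_0$, with ties rounded up.

Set $u_n=0$ for $n\leq0$. The greedy scheme of order $r$ with dither $d\in\CC^m$ is
\begin{equation}\label{eq:sd}
\begin{split}
 q_n&=Q_0\Big(y_n+d_n+\sum_{j=1}^r(-1)^{j-1}\binom rj u_{n-j}\Big),\\
 u_n&=y_n-q_n+\sum_{j=1}^r(-1)^{j-1}\binom rj u_{n-j}.
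\end{split}
\end{equation}
Thus $y-q=\Delta^ru$, where $(\Delta\nu)_n=\nu_n-\nu_{n-1}$ and $\nu_0=0$. We consider two settings. In each, the condition on $\beta$ prevents overload.
\begin{itemize}
\item[(U)] \emph{Undithered:} $d=0$ and $\beta<L-2^{r-1}+\frac12$.
\item[(D)] \emph{Dithered:} the numbers $\re d_n$, $\im d_n$ are independent and uniform on $[-\frac12,\frac12)$, they are known to the decoder, and $\beta<L-2^r+\frac12$.
\end{itemize}
For $r=1$, setting (U) allows $L=1$, that is, one bit for each real sample.

Put $G=\Delta^{-r}\Phi$ and $\chi=\frac{1+\imath}2(1,\dots,1)^t$, and define for all $x\in\CC^k$
\begin{equation}\label{eq:N}
 N(x)=\lfloor Gx+w\rfloor,\qquad w=d+\chi-\Delta^{-r}\chi.
\end{equation}
The floor acts on the real and imaginary part of each entry. The entries of $\Delta^{-r}$ are nonnegative integers, and its $n$-th row sums to $\binom{n+r-1}{r}\leq m^r$. In particular,
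\begin{equation}\label{eq:G}
 |(Gx)_n|\leq m^r\|x\|_2 .
\end{equation}
The following description of the greedy scheme is classical; see \cite{TV94,TV96}.

\begin{lemma}\label{lem:round}
In both settings, $\Delta^{-r}(q-\chi)=N(x)$ for every $x\in\Bcal$.
\end{lemma}

\begin{proof}
We show by induction that both parts of $u_n+d_n$ lie in $[-\frac12,\frac12)$. If this holds before time $n$, the parts of the argument of $Q_0$ in \eqref{eq:sd} have modulus at most $\beta+(2^r-1)/2<L$ in (U), and at most $\beta+\frac12+2^r-1<L$ in (D). On $(-L,L)$ one has $Q_0(s)=\lfloor s\rfloor+\frac12$, which gives the claim at time $n$.

The vector $\Delta^{-r}(q-\chi)$ has Gaussian integer entries, and
\[
 Gx+w-\Delta^{-r}(q-\chi)=u+d+\chi
\]
has all its parts in $[0,1)$.
\end{proof}

\subsection{Decimation Operators}

Fix $\eta\in\NN$, put $\rho=\lfloor m/\eta\rfloor$, and let $D_\rho\nu=(\nu_{l\rho})_{l=1}^\eta$. When $m=\eta\rho$, the \emph{alternative decimation} of order $s$ in \cite{Lin1} is $D_\rho S_\rho^s$, where $S_\rho$ is determined by
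\begin{equation}\label{eq:S}
 \rho\,(S_\rho\Delta\nu)_n=
 \begin{cases}
 \nu_n-\nu_{m+n-\rho},& n<\rho,\\
 \nu_\rho,& n=\rho,\\
 \nu_n-\nu_{n-\rho},& n>\rho.
 \end{cases}
\end{equation}
The \emph{adapted decimation} of order $s$ in \cite{Lin2} is
\[
 A_s=\rho^{-s}(\Delta^{(\eta)})^sD_\rho\Delta^{-s},
\]
where $\Delta^{(\eta)}$ is the backward difference on $\CC^\eta$. Since $\Delta^{(\eta)}$ is invertible, storing $A_sq$ is equivalent to storing $D_\rho\Delta^{-s}q$. We use these same operators, with $s=r+1$ in place of $s=r$.

\subsection{Perspective and Prior Works}

\subsubsection{Finite Frames}
The deterministic theory of $\Sigma\Delta$ quantization on finite frames begins with \cite{BPY}. For smooth frames, Sobolev duals give error $O(m^{-r})$ from the full sequence \cite{BLPY}. The distributed noise shaping of Chou and G\"unt\"urk \cite{CG} achieves error exponentially small in $m$, but it uses a different quantizer. Here the quantizer is fixed to be \eqref{eq:sd}.

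\subsubsection{Decimation and Encoding}
Following a modulator of order $r$ by a filter of order $r+1$ is the engineering rule that goes back to Candy \cite{Candy}, whose analysis uses linear decoding and a random model for the noise. Iwen and Saab \cite{IS} introduced encoders of the form $W\Delta^{-r}$ with a random matrix $W$, and Definition \ref{def:adm} borrows this form. For smooth frames and random signs $W$, their Theorem 4 gives error $O(m^{1/2-r})$ from words of about $(r+1)\log_2m$ bits. Our words have the same length.

\subsubsection{Nonlinear Decoding}
Thao and Vetterli \cite{TV94} studied estimates that are consistent with the whole quantized sequence. For periodic signals they proved a lower bound of order $m^{-2r-2}$ on the mean square error \cite{TV96}; Lemma \ref{lem:count} is their counting argument. For constant inputs and $r=1$, the optimal mean square error is determined in \cite{GLV}.

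The correction step that we use passes the current estimate through a copy of the modulator and the decimator, and compares the result with the stored output. This was recently proposed by Lee \cite{Lee} for incremental converters. Similar iterations are known to be near-optimal for memoryless quantization of random measurements \cite{FJPY,MM,CY}. Definition \ref{def:regular} is a version of the approximate invertibility condition of those papers, and Section \ref{sec:dither} follows their use of concentration and covering. Their proofs rely on independent measurements, which are not available in setting (U). We know of no earlier proof of accuracy of order $r+1$ from decimated frame coefficients.

\subsection{Notation}
\begin{itemize}
\item $\|\nu\|_*=\max_n\max(|\re\nu_n|,|\im\nu_n|)$.
\item $M^\dagger=(M^*M)^{-1}M^*$ for an injective matrix $M$.
\item $\PP_x$, $\EE_x$: probability and expectation for $x$ uniform in $\Bcal$. Likewise, $\PP_d$ and $\EE_d$ refer to the dither.
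\item $\Ent$: Shannon entropy in bits, with respect to $\PP_x$.
\item $(\mathcal I^sf)(\tau)=\int_0^\tau\frac{(\tau-\sigma)^{s-1}}{(s-1)!}f(\sigma)\,d\sigma$: the $s$-fold integral of $f$.
\item $C,c$, and implied constants: positive numbers that may depend on $k,r,L,\beta,\eta$ and on the data $\Omega,\phi_0,p,a$ introduced below. They never depend on $m$, $x$, $d$, or the parameters $t$ and $b$.
\end{itemize}

\section{Main Results}\label{sec:main}

\subsection{Unitarily Generated Frames}\label{sec:ugf}

Let $\Omega\in\CC^{k\times k}$ be Hermitian, with eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$, and let $\phi_0$ be a unit vector. The UGF with generator $\Omega$ and base vector $\phi_0$ consists of $\phi_n=e^{2\pi\imath\Omega n/m}\phi_0$, $1\leq n\leq m$. Its samples are $y_n=f_x(n/m)$, where
\begin{equation}\label{eq:fx}
 f_x(\tau)=\sum_{j=1}^k\langle x,v_j\rangle\langle v_j,\phi_0\rangle e^{-2\pi\imath\lambda_j\tau}.
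\end{equation}
\emph{Throughout, $\Phi$ is the analysis operator of such a frame, the eigenvalues $\lambda_j$ are distinct, and $C_{\phi_0}=\min_j|\langle\phi_0,v_j\rangle|^2>0$.} These conditions say that $\phi_0$ is cyclic for $\Omega$. They are necessary for the vectors $\phi_n$ to span $\CC^k$.

\subsection{Main Theorems}

\begin{definition}[Admissible Decimator]\label{def:adm}
Let $p\in\NN$ and $a>0$. A matrix $V=W\Delta^{-r}$ with $W\in\{0,\pm1\}^{p\times m}$ is \emph{$(p,a)$-admissible} if
\[
 \|V\Phi x\|_2\geq a\,m^{r+1}\|x\|_2\qquad\text{for all }x\in\CC^k.
\]
We put $\kappa=\sqrt{2p}/a$. By \eqref{eq:G}, $a\leq\sqrt p$, so $\kappa\geq1$.
\end{definition}

\begin{definition}[Encoder and Decoder]\label{def:code}
The vector $z=V(q-\chi)$ has Gaussian integer entries, and $\|z\|_*\leq Lm^{r+1}$. After adding $Lm^{r+1}$, write each of its $2p$ real components with
\[
 \ell=\lceil\log_2(2Lm^{r+1}+1)\rceil
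\]
binary digits. Given an integer $0\leq b\leq\ell$, the encoder drops the last $b$ digits of each component. It stores
\[
 \Bits_b=2p(\ell-b)
\]
bits, which represent a vector $\tilde z$ with $\|\tilde z-z\|_*\leq2^b$. For $b=0$ one has $\tilde z=z$.

The decoder starts from $x^{(0)}=0$, computes
\begin{equation}\label{eq:iter}
 x^{(j+1)}=x^{(j)}+(V\Phi)^\dagger\big(\tilde z-WN(x^{(j)})\big),
\end{equation}
and returns $x^{(j_0)}$, where $j_0=1+\lceil\log_2m\rceil$. Its error is $\Err_b(x)=\|x-x^{(j_0)}\|_2$.
\end{definition}

The decoder uses $O(m\log m)$ arithmetic operations and has no access to $q$. We first state what it achieves with the operator of \cite{Lin1}.

\begin{theorem}[Special Case: Quadratic Accuracy from First Order Quantization]\label{thm:special}
Let $r=1$ in setting {\rm(U)}, and let $m=\eta\rho$. Suppose that the $\lambda_j$ are nonzero integers in $[-\eta/2,\eta/2]$, distinct modulo $\eta$. Let $V=\rho^2D_\rho S_\rho^2$.
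\begin{itemize}
\item[(a)] {\bf Signal reconstruction:} $V$ is $(\eta,a)$-admissible with $a=4\sqrt{\eta C_{\phi_0}}/(\pi\eta)^2$.
\item[(b)] {\bf Error estimate:} $\Err_0(x)\leq C\rho^{-1}$ for all $x\in\Bcal$, and
\[
 \PP_x\big(\Err_0>t\rho^{-2}\big)\leq C/t\qquad\text{for all }t>0.
\]
\item[(c)] {\bf Efficient data storage:} $\Bits_0=2\eta\lceil\log_2(2Lm^2+1)\rceil$, and for all $t>0$,
\[
 \PP_x\big(\Err_0>t\,2^{-\Bits_0/(2\eta)}\big)\leq C/t.
\]
\end{itemize}
\end{theorem}

Our main theorem treats all orders and real spectra.

\begin{theorem}[Decimation of Order $r+1$ for UGFs]\label{thm:main}
Let $r\geq1$.
\begin{itemize}
\item[(a)] {\bf Signal reconstruction:} Suppose that the $\lambda_j$ are integers in $[-\eta/2,\eta/2]$, distinct modulo $\eta$, or else that $\eta$ is sufficiently large in terms of $\Omega$, $\phi_0$, and $r$. Then there are $a>0$ and a set $J\subset\{1,\dots,\eta\}$ of size $k$ such that, for all large $m$, the rows of $D_\rho\Delta^{-(r+1)}$ indexed by $J$ form a $(k,a)$-admissible matrix.
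\end{itemize}
Now assume setting {\rm(U)} and $\Omega\neq0$, and let $V$ be any $(p,a)$-admissible matrix.
\begin{itemize}
\item[(b)] {\bf Error estimate:} For all $t\geq1$,
\begin{equation}\label{eq:main}
 \PP_x\Big(\Err_b>\frac{2\kappa(t+2^b)}{m^{r+1}}\Big)\leq\frac Ct .
\end{equation}
Moreover, $\Err_b(x)\leq\kappa(m+2^b)m^{-r-1}$ for every $x\in\Bcal$, and $\EE_x\Err_0\leq Cm^{-r-1}\log(2m)$.
\item[(c)] {\bf Efficient data storage:} For all $t\geq1$,
\[
 \PP_x\big(\Err_b>24\kappa Lt\,2^{-\Bits_b/(2p)}\big)\leq C/t .
\]
If $2^b\geq m$, then $\Err_b(x)\leq12\kappa L\,2^{-\Bits_b/(2p)}$ for every $x\in\Bcal$.
\end{itemize}
\end{theorem}

\begin{remark}
The condition $\Omega\neq0$ excludes only the repetition frame in dimension one. By (a), one may always take $p=k$ for large $m$. The leading digits of the stored words, corresponding to $b=\lceil\log_2m\rceil$, give the worst case bounds of Theorem \ref{thm:lin} with $k$ in place of $\eta$. The remaining digits give the extra order. By Appendix \ref{app:lower}, neither the order $r+1$ nor the exponent $1/(2k)$ can be improved.
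\end{remark}

In setting (U) an exceptional set is unavoidable. Dither removes it.

\begin{theorem}[Uniform Accuracy with Dither]\label{thm:dither}
Assume setting {\rm(D)}, and let $V$ be $(p,a)$-admissible.
\begin{itemize}
\item[(a)] {\bf Error estimate for each signal:} For every $x\in\Bcal$ and $t\geq1$,
\[
 \PP_d\Big(\Err_b(x)>\frac{2\kappa(t+2^b)}{m^{r+1}}\Big)\leq32p\,(257\kappa)^{2k}e^{-t/(2^{15}\kappa)}.
\]
In particular, $\EE_d\,\Err_0(x)^2\leq Cm^{-2r-2}$.
\item[(b)] {\bf Error estimate for all signals:} Let $0<\alpha<1$ and
\[
 t_\alpha=2^{15}\kappa\big(\ln(32p/\alpha)+2k\ln(771\kappa Lm^{r+1})\big).
\]
With probability at least $1-\alpha$, for every $b$,
\[
 \sup_{x\in\Bcal}\Err_b(x)\leq\frac{2\kappa(t_\alpha+2^b)}{m^{r+1}}.
\]
\item[(c)] {\bf Efficient data storage:} On the same event, if $2^b\geq t_\alpha$, then
\[
 \sup_{x\in\Bcal}\Err_b(x)\leq24\kappa L\,2^{-\Bits_b/(2p)}.
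\]
\end{itemize}
\end{theorem}

For fixed $\alpha$, $p=k$, and $b=\lceil\log_2t_\alpha\rceil$, the worst case error is therefore both $O(m^{-r-1}\log m)$ and $O(2^{-\Bits_b/(2k)})$.

Our last result concerns the recovery of the sequence $q$ itself.

\begin{theorem}[Information Retained by Decimation]\label{thm:lossless}
Assume setting {\rm(U)}.
\begin{itemize}
\item[(a)] If $\Omega\neq0$ and $V$ is $(p,a)$-admissible, then
\[
 \Ent(q\mid Vq)\leq C,\qquad\text{whereas}\qquad \Ent(q\mid A_rq)\geq2k\log_2m-C.
\]
\item[(b)] If the $\lambda_j$ are integers in $[-K,K]$, where $K\in\NN$, then the $2K+1$ numbers $(\Delta^{-r-s}q)_m$, $1\leq s\leq2K+1$, determine $q$ among all sequences produced by signals in $\Bcal$.
\end{itemize}
\end{theorem}

\section{The Decimated Frames}\label{sec:frames}

We begin by checking that the two decimators in our theorems are admissible.

\begin{lemma}\label{lem:rank}
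Under either hypothesis of Theorem \ref{thm:main}(a), the linear map
\[
 M_\eta x=\big((\mathcal I^{r+1}f_x)(l/\eta)\big)_{l=1}^\eta
\]
is injective on $\CC^k$.
\end{lemma}

\begin{proof}
By \eqref{eq:fx} and our standing assumptions, $f_x$ vanishes on $[0,1]$ only if $x=0$.

Suppose that $M_\eta x_\eta=0$ for unit vectors $x_\eta$ and arbitrarily large $\eta$. Along a subsequence, $x_\eta$ converges to a unit vector $x$. The functions $\mathcal I^{r+1}f_{x_\eta}$ converge uniformly and vanish on finer and finer grids. Hence $\mathcal I^{r+1}f_x=0$ on $[0,1]$, which is impossible. This settles the case of large $\eta$.

Now assume the first hypothesis and let $M_\eta x=0$. For $|\gamma|=1$, the real function $\mathcal I^{r+1}\re(\gamma f_x)$ has $\eta$ zeros in $(0,1]$, and its derivatives of orders $0,\dots,r$ vanish at $0$. Applying Rolle's theorem $r+1$ times, we find that
\begin{equation}\label{eq:zeros}
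 \re(\gamma f_x)\text{ has at least $\eta$ distinct zeros in }(0,1).
\end{equation}
Choose $\gamma$ with $\re(\gamma f_x(0))=0$. Then $\re(\gamma f_x)$ is a trigonometric polynomial of degree at most $\eta/2$ with $\eta+1$ zeros in $[0,1)$, so it vanishes identically. Thus $\imath\gamma f_x$ is real-valued, and its coefficients at the frequencies $\pm\eta/2$ have equal modulus. At most one of these frequencies occurs in \eqref{eq:fx}, so $\imath\gamma f_x$ has degree less than $\eta/2$. By \eqref{eq:zeros}, applied with $\imath\gamma$, it has $\eta$ zeros in a period. Therefore $f_x=0$.
\end{proof}

\begin{proposition}\label{prop:adapted}
Theorem \ref{thm:main}(a) holds.
\end{proposition}

\begin{proof}
We have $D_\rho\Delta^{-(r+1)}=(D_\rho\Delta^{-1})\Delta^{-r}$, and $D_\rho\Delta^{-1}$ has entries in $\{0,1\}$. Since $l\rho/m\to l/\eta$, convergence of Riemann sums gives
\[
 \frac{(\Delta^{-(r+1)}\Phi x)_{l\rho}}{m^{r+1}}
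 =\frac1m\sum_{n\leq l\rho}\frac1{m^r}\binom{l\rho-n+r}{r}f_x(n/m)
 \longrightarrow(M_\eta x)_l .
\]
By Lemma \ref{lem:rank}, some $k$ rows of $M_\eta$ form an invertible matrix. Let $J$ index these rows, and let $a$ be half the smallest singular value of that matrix.
\end{proof}

\begin{proposition}\label{prop:alternative}
Theorem \ref{thm:special}(a) holds.
\end{proposition}

\begin{proof}
Let $\Sigma_l\nu$ be the sum of $\nu_n$ over $(l-1)\rho<n\leq l\rho$. By \eqref{eq:S}, $\rho D_\rho S_\rho\nu=(\Sigma_l\nu)_l$. Hence $W=V\Delta=(\rho D_\rho S_\rho)(\rho S_\rho\Delta)$ is given by
\begin{equation}\label{eq:W}
 (W\nu)_1=\Sigma_1\nu-\Sigma_\eta\nu+\nu_m,\qquad
 (W\nu)_l=\Sigma_l\nu-\Sigma_{l-1}\nu\quad(l\geq2).
\end{equation}
The hypotheses force $\eta\geq2$, so the entries of $W$ lie in $\{0,\pm1\}$.

Put $\omega_j=e^{-2\pi\imath\lambda_j/m}$, so that $\omega_j\neq1$ and $\omega_j^m=1$. The partial sums of $(\omega_j^n)_n$ are $\nu_n=\omega_j(\omega_j^n-1)/(\omega_j-1)$, and $\nu_m=0$. By \eqref{eq:W}, $(W\nu)_l=\gamma_j\omega_j^{l\rho}$ for all $l$, where
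\[
 |\gamma_j|=\Big|\frac{\omega_j^\rho-1}{\omega_j-1}\Big|^2
 =\frac{\sin^2(\pi\lambda_j/\eta)}{\sin^2(\pi\lambda_j/m)}\geq\frac{4\rho^2}{\pi^2}.
\]
The vectors $(\omega_j^{l\rho})_{l=1}^\eta$ are orthogonal and have norm $\sqrt\eta$. Thus \eqref{eq:fx} gives $\|V\Phi x\|_2\geq4\pi^{-2}\rho^2\sqrt{\eta C_{\phi_0}}\,\|x\|_2$.
\end{proof}

\section{Convergence of the Decoder}\label{sec:decoder}

This section is deterministic and applies to both settings. Let $V=W\Delta^{-r}$ be $(p,a)$-admissible, and put
\[
 B=(WG)^\dagger,\qquad \varepsilon=\kappa m^{-r-1}.
\]
Then $BWG=I_k$, and Definition \ref{def:adm} gives
\begin{equation}\label{eq:B}
 \|B\nu\|_2\leq\varepsilon\|\nu\|_*\qquad(\nu\in\CC^p).
\end{equation}

\subsection{The Error Recursion}

For $x,h\in\CC^k$, define
\[
 \Psi_x(h)=BW\big(N(x+h)-N(x)-Gh\big).
\]
Each real component of $N(x+h)-N(x)-Gh$ is a value of the function
\[
 \xi(\theta,s)=\lfloor\theta+s\rfloor-\lfloor\theta\rfloor-s .
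\]
This function is $1$-periodic in $\theta$. If $\{s\}$ is the fractional part of $s$, it equals $1-\{s\}$ on a subset of $[0,1)$ of measure $\{s\}$, and $-\{s\}$ on the rest. Consequently,
\begin{equation}\label{eq:xi}
 |\xi|\leq1,\qquad\int_0^1\xi(\theta,s)\,d\theta=0,\qquad\int_0^1\xi(\theta,s)^2\,d\theta\leq|s|.
\end{equation}

\begin{definition}\label{def:regular}
Let $t\geq1$. A point $x\in\CC^k$ is \emph{$t$-regular} if
\[
 \|\Psi_x(h)\|_2\leq\tfrac18\max(\|h\|_2,t\varepsilon)\qquad\text{for all }h\in\CC^k.
\]
\end{definition}

\begin{lemma}\label{lem:iter}
Suppose that $\|\tilde z-WN(x)\|_*\leq\Lambda$. Then the iterates \eqref{eq:iter} satisfy
\[
 \|x^{(j)}-x\|_2\leq(m+\Lambda)\varepsilon\qquad(j\geq1).
\]
If $x$ is within distance $t\varepsilon$ of a $t$-regular point, then $\|x^{(j_0)}-x\|_2\leq2(t+\Lambda)\varepsilon$.
\end{lemma}

\begin{proof}
Put $h_j=x^{(j)}-x$. Since $BWG=I_k$, \eqref{eq:iter} becomes
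\[
 h_{j+1}=B\big(\tilde z-WN(x)\big)-\Psi_x(h_j).
\]
By \eqref{eq:B} and \eqref{eq:xi}, the two terms have norm at most $\Lambda\varepsilon$ and $m\varepsilon$. This proves the first claim.

Let $x'$ be $t$-regular with $\|x-x'\|_2\leq t\varepsilon$. From the identity
\[
 \Psi_x(h)=\Psi_{x'}(x-x'+h)-\Psi_{x'}(x-x')
\]
we get $\|\Psi_x(h)\|_2\leq\|h\|_2/8+t\varepsilon/4$. With $s=\frac87(t/4+\Lambda)\varepsilon$, it follows that
\[
 \|h_{j+1}\|_2-s\leq\tfrac18\big(\|h_j\|_2-s\big),\qquad \|h_1\|_2-s\leq m\varepsilon .
\]
Hence $\|h_{j_0}\|_2\leq s+\varepsilon\leq2(t+\Lambda)\varepsilon$.
\end{proof}

For $x\in\Bcal$, Lemma \ref{lem:round} gives $z=WN(x)$, so Lemma \ref{lem:iter} applies with $\Lambda=2^b$.

\begin{remark}
The extra order relies on the exact rule \eqref{eq:sd}, but the bound $O(m^{-r})$ does not. If $q\in\mathscr A^m$ merely satisfies $y-q=\Delta^ru$ with $u$ bounded, then $\Delta^{-r}(q-\chi)-N(x)$ has bounded entries. For $b=0$, the first claim of Lemma \ref{lem:iter} then applies with $\Lambda=O(m)$.
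\end{remark}

\subsection{Reduction to Finitely Many Sums}

Regularity is a condition on all $h$. Because the floor is monotone, at each scale it can be checked on a number of scalar sums that does not grow with $m$.

A \emph{test sum of level $T\geq1$} is a function
\begin{equation}\label{eq:test}
 X(x)=\sum_{n\in I}\xi\big(\Pi(Gx+w)_n,\,s_n\big),
\end{equation}
where $\Pi\in\{\re,\im\}$, $I\subset\{1,\dots,m\}$, and the real numbers $s_n$ satisfy $|s_n|\leq2\kappa T/m$. The data $\Pi$, $I$, $s_n$ are not allowed to depend on $x$ or $d$.

\begin{lemma}\label{lem:bracket}
For each $T\geq1$ there is a family $\mathcal X_T$ of at most $8p(257\kappa)^{2k}$ test sums of level $T$, such that the following holds. If $t\geq1$ and
\[
 |X(x)|\leq T/64\qquad\text{for all }T\in\{t,2t,4t,\dots\}\text{ and all }X\in\mathcal X_T,
\]
then $x$ is $t$-regular.
\end{lemma}

\begin{proof}
By the usual volume bound, the ball $\|h\|_2\leq T\varepsilon$ contains a net of mesh $T\varepsilon/(128\kappa)$ with at most $(1+256\kappa)^{2k}\leq(257\kappa)^{2k}$ points. Put $\gamma=T/(128m)$. Let $\mathcal X_T$ consist of the sums \eqref{eq:test} with the following data:
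\begin{itemize}
\item $\Pi$ is $\re$ or $\im$;
\item $I$ is one of the $2p$ sets $\{n:W_{l,n}=1\}$, $\{n:W_{l,n}=-1\}$;
\item for a net point $h'$, either $s_n=\Pi(Gh')_n+\gamma$ for all $n$, or $s_n=\Pi(Gh')_n-\gamma$ for all $n$.
\end{itemize}
By \eqref{eq:G}, $|s_n|\leq\kappa T/m+\gamma\leq2\kappa T/m$.

Let $\|h\|_2\leq T\varepsilon$, and let $h'$ be a nearest net point. Then $|(Gh-Gh')_n|\leq\gamma$ by \eqref{eq:G}. Since $\xi(\theta,s)+s$ is nondecreasing in $s$, we have
\[
 \xi(\theta,s'-\gamma)-2\gamma\leq\xi(\theta,s)\leq\xi(\theta,s'+\gamma)+2\gamma
 \qquad\text{if }|s-s'|\leq\gamma .
\]
If all members of $\mathcal X_T$ have modulus at most $T/64$ at $x$, then for each of the above $\Pi$ and $I$,
\[
 \Big|\sum_{n\in I}\xi\big(\Pi(Gx+w)_n,\Pi(Gh)_n\big)\Big|\leq\frac T{64}+2m\gamma=\frac T{32}.
\]
Each real component of $W(N(x+h)-N(x)-Gh)$ is a difference of two such sums. By \eqref{eq:B}, $\|\Psi_x(h)\|_2\leq T\varepsilon/16$.

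For arbitrary $h$, use the smallest $T\in\{t,2t,\dots\}$ with $\|h\|_2\leq T\varepsilon$. It satisfies $T\varepsilon\leq2\max(\|h\|_2,t\varepsilon)$, which proves regularity.
\end{proof}

\section{Decimation on Unitarily Generated Frames without Dither}\label{sec:typical}

In setting (U), the terms of a test sum are functions of only $2k$ real variables, so they are far from independent. We shall prove that their sum nevertheless obeys the second moment bound that independence would give. We first reduce this to a counting problem in the plane, and then solve that problem for $r=1$ and for $r\geq2$.

Since $\Omega\neq0$, we may assume $\lambda_1\neq0$. Put
\[
 \mu=-2\pi\lambda_1,\qquad\omega=e^{\imath\mu/m},\qquad
 (g_n)_{n=1}^m=\Delta^{-r}(\omega^n)_{n=1}^m .
\]
For a set $I$ of indices with $g_n\neq0$, define
\[
 \mult(I)=\sup_{P\in\CC}\#\{(n,l)\in I\times(\ZZ\setminus\{0\}):\ |lg_n-P|\leq1\}.
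\]

\subsection{A Bessel Inequality}

The next lemma is the standard argument behind the large sieve inequality. We write $d\zeta$ for area measure on $\CC$.

\begin{lemma}\label{lem:sieve}
Let $F_n$, $n\in I$, be $1$-periodic functions with mean zero and $\int_0^1|F_n|^2\leq\sigma$. If $g_n\neq0$ for $n\in I$, then
\[
 \int_{|\zeta|\leq\beta}\Big|\sum_{n\in I}F_n\big(\re(\zeta g_n)\big)\Big|^2d\zeta\leq C\mult(I)\,|I|\,\sigma .
\]
\end{lemma}

\begin{proof}
Choose an integrable function $\psi\geq0$ on $\RR^2$ such that $\psi\geq1$ on the disc $|\zeta|\leq\beta$ and $\hat\psi$ is supported in the unit disc. A multiple of the squared modulus of the Fourier transform of a sufficiently narrow nonnegative smooth bump has these properties.

Suppose first that $F_n(\theta)=\sum_{l\neq0}c_{n,l}e^{2\pi\imath l\theta}$ is a finite sum. Insert $\psi$ and expand the square. Only pairs with $|lg_n-l'g_{n'}|\leq1$ contribute, so the integral is at most
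\[
 \|\hat\psi\|_\infty\sum_{|lg_n-l'g_{n'}|\leq1}\frac{|c_{n,l}|^2+|c_{n',l'}|^2}2
 \leq C\mult(I)\sum_{n,l}|c_{n,l}|^2 .
\]
Parseval's identity gives the result. In general, pass to the limit in the Fourier series of $F_n$. Since $g_n\neq0$, convergence in $L^2[0,1]$ implies convergence of the compositions in $L^2$ of the disc.
\end{proof}

\subsection{Counting Multiples of the Integrated Frame}

The points $lg_n$ can cluster where $g_n$ is short or where its direction changes slowly. We show that there are few such indices.

\begin{proposition}\label{prop:partition}
The set $\{1,\dots,m\}$ has a partition into sets $I_*,I_0,I_1,\dots$ such that $|I_*|\leq C$, $g_n\neq0$ for $n\notin I_*$, and
\[
 \sum_{j\geq0}\sqrt{\mult(I_j)\,|I_j|}\leq C\sqrt m .
\]
\end{proposition}

For bounded $m$ we can put all indices in $I_*$. We therefore assume that $m$ is large.

\begin{proof}[Proof for $r=1$]
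Summing the geometric series gives
\begin{equation}\label{eq:g1}
 g_n=e^{\imath\mu(n+1)/(2m)}\,\frac{\sin(\mu n/(2m))}{\sin(\mu/(2m))}.
\end{equation}
Hence $\frac2\pi\dist(n,\frac{2\pi m}\mu\ZZ)\leq|g_n|\leq m$, and
\begin{equation}\label{eq:short}
 \#\{n\leq m:|g_n|\leq s\}\leq Cs\qquad(s\geq1).
\end{equation}
Let $I_*=\{n:|g_n|<1\}$, and let $I_j=\{n:2^j\leq|g_n|<2^{j+1}\}$ for $1\leq2^j\leq m$. Then $|I_*|\leq C$ and $|I_j|\leq C2^j$. We claim that
\begin{equation}\label{eq:mult1}
 \mult(I_j)\leq C\sqrt{m2^{-j}}.
\end{equation}
Fix $P$, and consider the pairs $(n,l)$ with $n\in I_j$, $l\neq0$, and $|lg_n-P|\leq1$.

Suppose $|P|\leq2\sqrt{m2^j}$. Then $|l|\leq3\sqrt{m2^{-j}}$. If two indices $n>n'$ occur with the same $l$, then $|g_{n-n'}|=|g_n-g_{n'}|\leq2$. By \eqref{eq:short}, each $l$ thus occurs with $O(1)$ indices $n$.

Suppose $|P|>2\sqrt{m2^j}$. Then the argument of $g_n$ modulo $\pi$ lies in an arc of length at most $\pi/|P|$. By \eqref{eq:g1}, this argument is $\mu(n+1)/(2m)$. So at most $C(1+m/|P|)\leq C\sqrt{m2^{-j}}$ indices $n$ occur. Each occurs with at most three values of $l$, because $|g_n|\geq1$.

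This proves \eqref{eq:mult1}, and therefore
\[
 \sum_j\sqrt{\mult(I_j)|I_j|}\leq C\sum_{1\leq2^j\leq m}(m2^j)^{1/4}\leq C\sqrt m .\qedhere
\]
\end{proof}

For higher orders we replace \eqref{eq:g1} by the following description.

\begin{lemma}\label{lem:angle}
Let $r\geq2$. There is a subdivision of $[0,1]$ into finitely many closed intervals, independent of $m$, such that for all large $m$ the following holds. We have $|g_n|\geq cn^r$ and $\arg g_n=\mu/m+\vartheta_m(n/m)$, where $\vartheta_m$ is smooth. On each interval of the subdivision, $\vartheta_m$ has oscillation at most $\pi/2$, and for some $1\leq j\leq r+1$ one has $|\vartheta_m^{(j)}|\geq c$ throughout the interval. On the interval containing $0$, one can take $j=1$.
\end{lemma}

\begin{proof}
Write $\omega^n=\omega\sum_{s\geq0}\binom{n-1}s(\omega-1)^s$ and sum $r$ times in $n$. This gives
\[
 g_n=\omega\sum_{s\geq0}\binom{n+r-1}{s+r}(\omega-1)^s=\omega\binom{n+r-1}rH_m(n/m),
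\]
where
\[
 H_m(\tau)=\sum_{s\geq0}\frac{r!}{(s+r)!}(\omega-1)^s\prod_{j=1}^s(m\tau-j).
\]
For $m\geq2|\mu|$ and $\tau\in\CC$, the $s$-th term has modulus at most $\prod_{j=1}^s(|\mu\tau|/j+\frac12)$, which is summable in $s$. By dominated convergence, $H_m$ converges locally uniformly on $\CC$ to
\[
 H(\tau)=\sum_{s\geq0}\frac{r!}{(s+r)!}(\imath\mu\tau)^s .
\]
The function $\Gamma(\tau)=\tau^rH(\tau)/r!$ is the $r$-fold integral of $e^{\imath\mu\tau}$. Thus $\mu\im\Gamma$ is the $(r-1)$-fold integral of $1-\cos\mu\tau$, which is positive for $\tau>0$ because $r\geq2$. Since also $H(0)=1$, the function $H$ has no zero on $[0,1]$.

It follows that $|g_n|\geq cn^r$ for large $m$. It also follows that $H_m$ and $H$ have smooth arguments $\vartheta_m$ and $\vartheta$ on $[0,1]$, with $\vartheta_m\to\vartheta$ uniformly together with every derivative.

We have $\vartheta'(0)=\mu/(r+1)\neq0$. Suppose that $\vartheta',\dots,\vartheta^{(r+1)}$ all vanish at some $\tau_0\in(0,1]$. Then
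\[
 \im\big(e^{-\imath\vartheta(\tau_0)}\Gamma(\tau)\big)=|\Gamma(\tau)|\sin\big(\vartheta(\tau)-\vartheta(\tau_0)\big)
\]
vanishes to order at least $r+2$ at $\tau_0$. Its $r$-th derivative is $\sin(\mu\tau-\vartheta(\tau_0))$, which has only simple zeros. This is a contradiction. So at each point of $[0,1]$ one of these derivatives is nonzero, and compactness gives the subdivision.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:partition} for $r\geq2$]
We use the one-dimensional sublevel set estimate \cite[Section 2]{CCW}: if $f$ is smooth and real, $j\geq1$, and $|f^{(j)}|\geq c$ on an interval, then $\{|f|<s\}$ has measure at most $C_j(s/c)^{1/j}$ there. By Rolle's theorem, $|f|=s$ has at most $2j$ solutions, so this set and its complement are unions of $O(j)$ intervals.

Let $[0,\tau_1]$ be the first interval in Lemma \ref{lem:angle}, and put
\[
 E=\{\tau\in(\tau_1,1]:|\vartheta_m'(\tau)|<m^{1-r}\}.
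\]
For large $m$, the set $E$ misses the intervals on which $|\vartheta_m'|\geq c$. On the others, apply the sublevel set estimate to $\vartheta_m'$, with a derivative of order at most $r$. It shows that $E$ consists of $O(1)$ intervals of total length $O(m^{(1-r)/r})$.

Take $I_*=\emptyset$ and $I_0=\{n:n\leq\sqrt m\text{ or }n/m\in E\}$. Then
\[
 |I_0|\leq\sqrt m+Cm^{1/r}\leq C\sqrt m .
\]
Since $|g_n|\geq c$, a unit disc contains $O(1)$ integer multiples of each $g_n$. Hence $\mult(I_0)\leq C|I_0|$, and $\sqrt{\mult(I_0)|I_0|}\leq C\sqrt m$.

The other indices split into $O(1)$ sets $I_j$, each corresponding to an interval on which $\vartheta_m$ has oscillation at most $\pi/2$ and one of the following holds:
\begin{itemize}
\item the interval lies in $(m^{-1/2},\tau_1]$, so $|\vartheta_m'|\geq c$ and $|g_n|\geq cm^{r/2}\geq cm$;
\item the interval lies in $(\tau_1,1]\setminus E$, so $|\vartheta_m'|\geq m^{1-r}$ and $|g_n|\geq cm^r$.
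\end{itemize}
In both cases, for $n,n'\in I_j$ and nonzero integers $l,l'$, the mean value theorem gives
\begin{align*}
 |lg_n-l'g_{n'}|&\geq\dist(lg_n,\RR g_{n'})\\
 &\geq|g_n|\,\big|\sin\big(\vartheta_m(n/m)-\vartheta_m(n'/m)\big)\big|\geq c|n-n'| .
\end{align*}
A unit disc therefore contains nonzero multiples of $g_n$ for only $O(1)$ indices $n\in I_j$. Thus $\mult(I_j)\leq C$, and each of these sets contributes at most $C\sqrt m$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:special} and \ref{thm:main}}

\begin{proposition}\label{prop:variance}
In setting {\rm(U)} with $\Omega\neq0$, every test sum of level $T\geq1$ satisfies $\EE_xX^2\leq CT$.
\end{proposition}

\begin{proof}
The ball $\Bcal$ is contained in the polydisc $|\langle x,v_j\rangle|\leq\beta$, $1\leq j\leq k$. It is enough to bound the integral of $X^2$ in the first coordinate, uniformly in the others.

Put $\zeta=\langle x,v_1\rangle\langle v_1,\phi_0\rangle$ if $\Pi=\re$, and multiply this by $-\imath$ if $\Pi=\im$. Then $|\zeta|\leq\beta$, and the change of variable costs a factor at most $1/C_{\phi_0}$. By \eqref{eq:fx}, $\Pi(Gx+w)_n$ equals $\re(\zeta g_n)$ plus a number independent of $\zeta$. Therefore
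\[
 X=\sum_{n=1}^mF_n\big(\re(\zeta g_n)\big),
\]
where each $F_n$ is zero or a translate of $\xi(\cdot,s_n)$. By \eqref{eq:xi}, $|F_n|\leq1$, and Lemma \ref{lem:sieve} applies with $\sigma=2\kappa T/m$. The triangle inequality and Proposition \ref{prop:partition} give
\[
 \|X\|_{L^2(|\zeta|\leq\beta)}\leq C|I_*|+C\sqrt\sigma\sum_j\sqrt{\mult(I_j)|I_j|}\leq C\sqrt T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is Proposition \ref{prop:adapted}.

By Proposition \ref{prop:variance} and Chebyshev's inequality, $\PP_x(|X|>T/64)\leq C/T$ for each $X\in\mathcal X_T$. By Lemma \ref{lem:bracket}, $x$ is therefore $t$-regular outside a set of probability at most
\[
 8p(257\kappa)^{2k}\sum_{j\geq0}\frac C{2^jt}\leq\frac{C'}t .
\]
Lemma \ref{lem:iter} now gives \eqref{eq:main}, as well as the bound for every signal. For $b=0$, the random variable $m^{r+1}\Err_0$ is at most $2\kappa m$ and has tail $O(1/t)$. Integrating the tail gives the bound on the mean. This proves (b).

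Since $2^\ell\leq2(2Lm^{r+1}+1)\leq6Lm^{r+1}$, we have
\begin{equation}\label{eq:bits}
 2^bm^{-r-1}\leq6L\,2^{-\Bits_b/(2p)}.
\end{equation}
The first claim in (c) follows from \eqref{eq:main}, \eqref{eq:bits}, and $t+2^b\leq2t\,2^b$. The second follows from the bound for every signal, \eqref{eq:bits}, and $m+2^b\leq2\cdot2^b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:special}]
Part (a) is Proposition \ref{prop:alternative}. For (b) and (c), apply Theorem \ref{thm:main}(b) and (c) with $r=1$, $p=\eta$, and $b=0$, and rescale $t$ by a constant. For bounded $t$ the probability bounds are trivial once $C$ is enlarged.
\end{proof}

\section{Extension to Dithered Quantization}\label{sec:dither}

With dither, the terms of a test sum are independent. The resulting exponential tail permits a union bound over signals.

\begin{lemma}\label{lem:bernstein}
In setting {\rm(D)}, for $t\geq1$, each fixed $x\in\CC^k$ is $t$-regular outside an event of probability at most $32p(257\kappa)^{2k}e^{-t/(2^{15}\kappa)}$.
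\end{lemma}

\begin{proof}
The numbers $\Pi(Gx+w)_n$ are independent and uniform modulo $1$. By \eqref{eq:xi}, a test sum of level $T$ is a sum of independent centered variables bounded by $1$, with total variance at most $2\kappa T$. Bernstein's inequality gives
\[
 \PP_d(|X|>T/64)\leq2\exp\Big(-\frac{(T/64)^2}{2(2\kappa T+T/192)}\Big)\leq2e^{-T/(2^{15}\kappa)}.
\]
Put $s=e^{-t/(2^{15}\kappa)}$. If $s>\frac12$, the lemma is trivial. Otherwise $\sum_{j\geq0}s^{2^j}\leq2s$, and the claim follows from Lemma \ref{lem:bracket} and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dither}]
Part (a) follows from Lemmas \ref{lem:bernstein} and \ref{lem:iter}. Integrating the tail gives the mean square bound.

For (b), choose a net of $\Bcal$ with mesh $m^{-r-1}$ and at most
\[
 (1+2\beta m^{r+1})^{2k}\leq(3Lm^{r+1})^{2k}
\]
points. By Lemma \ref{lem:bernstein} and the choice of $t_\alpha$, all net points are $t_\alpha$-regular with probability at least $1-\alpha$. The mesh is at most $t_\alpha\varepsilon$, so on this event Lemma \ref{lem:iter} applies to every $x\in\Bcal$ and every $b$. Part (c) follows from (b) and \eqref{eq:bits}.
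\end{proof}

\section{The Information Retained by Decimation}\label{sec:lossless}

We first count the possible outputs of the quantizer, as in \cite{TV96}.

\begin{lemma}\label{lem:count}
In either setting, fix $d$ and a nonempty set $I\subset\{1,\dots,m\}$. As $x$ ranges over $\Bcal$, the vector $((\Delta^{-r}q)_n)_{n\in I}$ takes at most $C(|I|m^r)^{2k}$ values.
\end{lemma}

\begin{proof}
Consider the hyperplanes $\Pi(Gx+w)_n=j$ in $\RR^{2k}$, where $n\in I$, $j\in\ZZ$, and $\Pi\in\{\re,\im\}$. By \eqref{eq:G}, at most $2|I|(2\beta m^r+1)$ of them meet $\Bcal$. By Lemma \ref{lem:round}, the vector in question is constant on the intersection of $\Bcal$ with each face of their arrangement. An arrangement of $s$ hyperplanes in $\RR^{2k}$ has $O((s+1)^{2k})$ faces of all dimensions \cite[Section 6.1]{Mat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lossless}]
(a) Lemma \ref{lem:count} gives
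\begin{equation}\label{eq:entropy}
 \Ent(q)\leq2k(r+1)\log_2m+C,\qquad\Ent(A_rq)\leq2kr\log_2m+C.
\end{equation}
Partition $\Bcal$ into cells according to the value of $Vq$, and let $P(x)$ be the probability of the cell containing $x$. For $t\geq1$, a ball of radius $4t\varepsilon$ has probability at most $(4t\varepsilon/\beta)^{2k}$. The decoder is constant on each cell. So if a cell has more than twice this probability, then $\Err_0>4t\varepsilon$ on at least half of it. By \eqref{eq:main},
\[
 \PP_x\big(P(x)>2(4t\varepsilon/\beta)^{2k}\big)\leq C/t .
\]
Integrating this tail yields $\EE_x\log_2(m^{2k(r+1)}P(x))\leq C$, that is,
\[
 \Ent(Vq)\geq2k(r+1)\log_2m-C .
\]
Both $Vq$ and $A_rq$ are functions of $q$. Hence
\[
 \Ent(q\mid Vq)=\Ent(q)-\Ent(Vq),\qquad
 \Ent(q\mid A_rq)\geq\Ent(Vq)-\Ent(A_rq),
\]
and \eqref{eq:entropy} proves both claims.

(b) We combine the sign argument from Chow's theorem on threshold functions \cite{Chow} with a count of sign changes, in which zero entries are ignored. Let $x,x'\in\Bcal$ produce the same $2K+1$ numbers. Fix $\Pi\in\{\re,\im\}$ and put $\nu=\Pi(N(x)-N(x'))$. By Lemma \ref{lem:round},
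\[
 \sum_{n=1}^m\binom{m-n+s-1}{s-1}\nu_n=0\qquad(1\leq s\leq2K+1).
\]
Thus $\nu$ is orthogonal to all polynomials in $n$ of degree at most $2K$.

The function $\Pi f_{x-x'}$ is a real trigonometric polynomial of degree at most $K$, so $\Pi\Phi(x-x')$ has at most $2K$ sign changes. The operator $\Delta^{-1}$ does not increase the number of sign changes. Indeed, if the partial sums of a sequence alternate strictly in sign at $n_0<\dots<n_j$, then so do its sums over $(0,n_0],(n_0,n_1],\dots,(n_{j-1},n_j]$. Hence $\Pi G(x-x')$ has at most $2K$ sign changes.

Since the floor is monotone, each nonzero $\nu_n$ has the same sign as $\Pi(G(x-x'))_n$. So $\nu$ also has at most $2K$ sign changes. There is then a polynomial $R$ of degree at most $2K$ with $R(n)\nu_n>0$ whenever $\nu_n\neq0$. Orthogonality forces $\nu=0$. Therefore $N(x)=N(x')$, and the two quantized sequences agree.
\end{proof}

\appendix

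\section{Limitations: Lower Bounds for Arbitrary Decoders}\label{app:lower}

\begin{proposition}\label{prop:lower}
In either setting, fix $d$. Let $\hat x$ be an estimate of $x\in\Bcal$, and let $s>0$.
\begin{itemize}
\item[(i)] If $\hat x$ is a function of $q$, then $\PP_x(\|x-\hat x\|_2\leq s\,m^{-r-1})\leq Cs^{2k}$.
\item[(ii)] If $\hat x$ is a function of any measurable $\Bits$-bit encoding of $x$, then $\PP_x(\|x-\hat x\|_2\leq s\,2^{-\Bits/(2k)})\leq(s/\beta)^{2k}$.
\item[(iii)] If $\hat x$ is a function of $A_rq$, or of $D_\rho S_\rho^rq$ with $r\in\{1,2\}$ and $m=\eta\rho$, then $\PP_x(\|x-\hat x\|_2\leq s\,m^{-r})\leq Cs^{2k}$.
\item[(iv)] In setting {\rm(U)}, if $\hat x$ is a function of $q$ and $4\beta m^r\geq1$, then $\sup_{x\in\Bcal}\|x-\hat x\|_2\geq m^{-r}/16$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\hat x$ takes at most $M$ values, comparing volumes gives
\[
 \PP_x(\|x-\hat x\|_2\leq\gamma)\leq M(\gamma/\beta)^{2k}\qquad(\gamma>0).
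\]
This proves (ii). Together with Lemma \ref{lem:count} for $I=\{1,\dots,m\}$, it proves (i).

The vector $A_rq$ depends only on the entries of $\Delta^{-r}q$ at $\rho,2\rho,\dots,\eta\rho$, and $D_\rho S_\rho=A_1$. By \eqref{eq:W}, $D_\rho S_\rho^2q$ depends only on the entries of $\Delta^{-2}q$ at these indices and at $m-1$. So (iii) follows from Lemma \ref{lem:count} with $|I|\leq\eta+1$.

For (iv), the real and imaginary parts of $w$ lie in $\frac12\ZZ$. If $\|x\|_2\leq m^{-r}/4$, then $\|Gx\|_*\leq\frac14$, so $N(x)$ depends only on the signs of the parts of $Gx$. Take $\|x\|_2=m^{-r}/4$. Then $x$ and $x/2$ produce the same $q$, and they are at distance $m^{-r}/8$.
\end{proof}

Parts (i) and (ii) show that Theorem \ref{thm:main} with $p=k$ has the optimal rate in the number of samples and in the number of bits. Part (iii) shows that the data stored in Theorem \ref{thm:lin} cannot give the extra order, whatever the decoder. Part (iv) shows that one must either exclude some signals or modify the quantizer, for example by dither.

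We do not claim that the tail $1/t$ in \eqref{eq:main} is sharp; it gives only $O(m^{-2r-1})$ for the mean square error in setting (U). We also leave open whether the logarithm in Theorem \ref{thm:dither}(b) can be removed, and what the best dependence of the constants on $k$ is.

\end{document}
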